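# A short proof of the identifiability theorems for linear cyclic models with latent variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the question of which randomized experiments identify a linear causal model that may contain feedback loops and unmeasured confounders. Hyttinen et al (2010) answered it with two theorems, one for the direct effects and one for the full model. In this paper we (i) show that agreement of two models in an experiment can be read off from the matrix that transforms the equations of one into those of the other, (ii) derive both directions of both theorems from this observation, and (iii) use it to describe which direct effects are identified when there are too few experiments. The argument is self-contained. It needs no path sums, no induction over experiments, and no formula for the inverse of a partitioned matrix.

## 1 Introduction

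When a system may contain both feedback and hidden common causes, passive observation says little about its causal structure, and one needs to know which experiments will reveal it. For linear systems, Eberhardt et al (2010) found the condition under which their learning procedure recovers all direct effects. Hyttinen et al (2010) proved that no procedure based on the data covariances can succeed under a weaker condition, and determined what more is needed to recover the confounding. Our aim is a simpler proof of these results.

We use their model class. The observed variables $x_1,\ldots,x_N$, with $N\ge 2$, satisfy

$$\mathbf{x} := \mathbf{B}\mathbf{x}+\mathbf{e}. \tag{1}$$

The entry $b_{ji}=\mathbf{B}[j,i]$ is the *direct effect* of $x_i$ on $x_j$, and the diagonal of $\mathbf{B}$ is zero.[^1] The disturbances $\mathbf{e}$ have mean zero and an arbitrary covariance matrix $\mathbf{\Sigma_e}$, whose off-diagonal entries represent confounding. We write $\mathbf{A}=\mathbf{I}-\mathbf{B}$, so that the equations read $\mathbf{A}\mathbf{x}=\mathbf{e}$ and $\mathbf{A}$ has unit diagonal.

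An *experiment* $\mathcal{E}=(J,U)$ partitions the indices into an intervened set $J$ and a passively observed set $U$. It replaces the equations in $J$ by a randomization and keeps those in $U$:

$$\mathbf{x}_J=\mathbf{c},\qquad (\mathbf{A}\mathbf{x})_U=\mathbf{e}_U, \tag{2}$$

where $\operatorname{cov}(\mathbf{c})=\mathbf{I}$ and $\operatorname{cov}(\mathbf{e},\mathbf{c})=\mathbf{0}$. Subscripts select subvectors and submatrices. Either set may be empty, and conditions on empty blocks hold vacuously.

A *model* is a pair $(\mathbf{B},\mathbf{\Sigma_e})$ as above that is *stable*: whichever rows of $\mathbf{B}$ are set to zero (possibly none), all eigenvalues of the resulting matrix have modulus less than one. We use only two consequences of stability.[^2] First, the coefficient matrix of (2) is invertible in every experiment, and in particular $\mathbf{A}$ is invertible. Second, small changes of $\mathbf{B}$ preserve stability, since eigenvalues vary continuously and there are finitely many sets of rows.

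Given experiments $\mathcal{E}_m=(J_m,U_m)$, $m=1,\ldots,M$, two models are *indistinguishable* if they yield the same covariance matrix of $\mathbf{x}$ in each experiment. A parameter of the true model is *identified* if it has the same value in every model indistinguishable from the true one. For $i\ne j$, the *pair condition* holds for the ordered pair $(x_i,x_j)$ if some experiment has $i\in J_m$ and $j\in U_m$. The *covariance condition* holds for the pair if some experiment has $i,j\in U_m$.

The theorems of Hyttinen et al (2010) say that the pair condition characterizes identifiability of $\mathbf{B}$, and that the two conditions together characterize identifiability of the model. Their proofs were placed in an online supplement, and a full treatment appeared in Hyttinen et al (2012).[^3] There, sufficiency is obtained by showing that the effects measured in two experiments determine those of a third, which intervenes on the union of their targets, and then iterating. Necessity takes two further lemmas. One constructs a perturbation of $\mathbf{B}$ and verifies that it preserves the measured effects. The other, Lemma 1 of the 2010 paper, shows that an adjustment of $\mathbf{\Sigma_e}$ then preserves the remaining covariances.

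Can one observation do the work of all three steps? We give such an observation in Section 2 and deduce the theorems in Section 3. These two sections contain the whole proof. Section 4 draws some consequences for the learning procedure, and Section 5 concludes and discusses related work.

## 2 Characterization of indistinguishable models

By (2), the data of an experiment $(J,U)$ satisfy

$$\operatorname{cov}(\mathbf{x}_J)=\mathbf{I},\qquad \operatorname{cov}\big((\mathbf{A}\mathbf{x})_U,\mathbf{x}_J\big)=\mathbf{0},\qquad \operatorname{cov}\big((\mathbf{A}\mathbf{x})_U\big)=(\mathbf{\Sigma_e})_{UU}. \tag{3}$$

These equations specify the covariance matrix of $\big(\mathbf{x}_J,(\mathbf{A}\mathbf{x})_U\big)$, which is an invertible linear function of $\mathbf{x}$. Hence a random vector has the covariance matrix predicted by the model if and only if it satisfies (3). To compare two models, we can therefore substitute the data of one into the equations of the other, without solving either system.

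**Lemma 1.** *Let $(\mathbf{B},\mathbf{\Sigma_e})$ and $(\widehat{\mathbf{B}},\widehat{\mathbf{\Sigma}}_{\mathbf{e}})$ be models, let $\widehat{\mathbf{A}}=\mathbf{I}-\widehat{\mathbf{B}}$, and define $\mathbf{G}$ by $\widehat{\mathbf{A}}=\mathbf{G}\mathbf{A}$. The models yield the same covariance matrix in the experiment $(J,U)$ if and only if*

$$\text{(a)}\quad \mathbf{G}_{UJ}=\mathbf{0}\qquad\text{and}\qquad \text{(b)}\quad (\widehat{\mathbf{\Sigma}}_{\mathbf{e}})_{UU}=(\mathbf{G}\mathbf{\Sigma_e}\mathbf{G}^T)_{UU}.$$

*Proof.* Generate $\mathbf{x}$ from the first model in this experiment. We check when $\mathbf{x}$ satisfies (3) for the second model. The first equation of (3) always holds.

Put $\mathbf{r}=\mathbf{A}\mathbf{x}$ and $\mathbf{R}=\operatorname{cov}(\mathbf{r}_J,\mathbf{x}_J)$. Since $\mathbf{r}_U=\mathbf{e}_U$ is uncorrelated with $\mathbf{x}_J$, the identities $\mathbf{x}=\mathbf{A}^{-1}\mathbf{r}$ and $\widehat{\mathbf{A}}\mathbf{x}=\mathbf{G}\mathbf{r}$ give

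$$\mathbf{I}=\operatorname{cov}(\mathbf{x}_J,\mathbf{x}_J)=(\mathbf{A}^{-1})_{JJ}\,\mathbf{R},\qquad \operatorname{cov}\big((\widehat{\mathbf{A}}\mathbf{x})_U,\mathbf{x}_J\big)=\mathbf{G}_{UJ}\,\mathbf{R}. \tag{4}$$

Thus the square matrix $\mathbf{R}$ is invertible, and the second equation of (3) is equivalent to (a). Given (a), we have $(\widehat{\mathbf{A}}\mathbf{x})_U=\mathbf{G}_{UU}\mathbf{e}_U=(\mathbf{G}\mathbf{e})_U$, so the third equation of (3) is equivalent to (b). ∎

Condition (a) says that the equations the experiment keeps in one model are linear combinations of those it keeps in the other. The matrix $\mathbf{G}$ does not depend on the experiment, so combining experiments amounts to collecting zeros: the pair condition for $(x_i,x_j)$ forces $\mathbf{G}[j,i]=0$.

## 3 Completeness and model identifiability

We can now prove the two theorems of Hyttinen et al (2010), keeping their names and numbering. If the pair condition always holds, the zeros fill all of $\mathbf{G}$ outside the diagonal. If it fails for $(x_i,x_j)$, every experiment that keeps equation $j$ also keeps equation $i$, so a multiple of equation $i$ can be added to equation $j$ without being noticed.

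**Theorem 1 (Completeness Theorem).** *For any true model and any sequence of experiments, $\mathbf{B}$ is identified if and only if every ordered pair of distinct variables satisfies the pair condition.*

*Proof.* Suppose that every pair satisfies the condition, and consider a model indistinguishable from the true one. By Lemma 1, $\mathbf{G}$ is diagonal. Both $\mathbf{A}$ and $\mathbf{G}\mathbf{A}$ have unit diagonal, so $\mathbf{G}=\mathbf{I}$ and $\widehat{\mathbf{B}}=\mathbf{B}$.

Conversely, suppose that the condition fails for $(x_i,x_j)$. For $s\neq0$, let $\mathbf{G}$ agree with the identity matrix except for

$$\mathbf{G}[j,i]=s,\qquad \mathbf{G}[j,j]=1+s\,b_{ij},$$

and set $\widehat{\mathbf{B}}=\mathbf{I}-\mathbf{G}\mathbf{A}$ and $\widehat{\mathbf{\Sigma}}_{\mathbf{e}}=\mathbf{G}\mathbf{\Sigma_e}\mathbf{G}^T$. Only row $j$ of $\mathbf{A}$ has changed, and $(\mathbf{G}\mathbf{A})[j,j]=(1+s\,b_{ij})-s\,b_{ij}=1$, so $\widehat{\mathbf{B}}$ has zero diagonal. For small $s$ it is also stable, so we have a model, with $\widehat{\mathbf{\Sigma}}_{\mathbf{e}}$ positive definite if $\mathbf{\Sigma_e}$ is.

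No experiment has $j\in U_m$ and $i\in J_m$, so (a) holds in every experiment, and (b) holds by construction. By Lemma 1 the models are indistinguishable. Yet $\widehat{\mathbf{B}}\ne\mathbf{B}$, because $\mathbf{G}\ne\mathbf{I}$ and $\mathbf{A}$ is invertible. ∎

Once $\mathbf{B}$ is fixed, we have $\mathbf{G}=\mathbf{I}$, and Lemma 1 says that the experiments reveal exactly the blocks $(\mathbf{\Sigma_e})_{U_mU_m}$.

**Theorem 2 (Model Identifiability Theorem).** *A sequence of experiments identifies every model $(\mathbf{B},\mathbf{\Sigma_e})$ if and only if every ordered pair of distinct variables satisfies both the pair condition and the covariance condition. Moreover, if either condition fails for some pair, then no model with positive definite $\mathbf{\Sigma_e}$ is identified.*[^4]

*Proof.* If both conditions hold for all pairs, Theorem 1 identifies $\mathbf{B}$. The blocks $U_m\times U_m$ cover every entry of $\mathbf{\Sigma_e}$, including the diagonal since $N\ge2$, so $\mathbf{\Sigma_e}$ is identified as well.

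If the pair condition fails for some pair, $\mathbf{B}$ is not identified, by Theorem 1. If the covariance condition fails for $(x_i,x_j)$ and $\mathbf{\Sigma_e}$ is positive definite, keep $\mathbf{B}$ and add a small $s\ne0$ to $\mathbf{\Sigma_e}[i,j]$ and $\mathbf{\Sigma_e}[j,i]$. This preserves positive definiteness and changes no block $U_m\times U_m$, so by Lemma 1 it gives a different but indistinguishable model. ∎

## 4 Application to the learning procedure

The procedure of Hyttinen et al (2010) uses the *experimental effects* $t_{ki}=\operatorname{cov}(x_k,x_i)$, for $i\in J$ and $k\in U$. It looks for a matrix $\widehat{\mathbf{B}}$ with zero diagonal that satisfies, in each experiment,

$$t_{ji}=\widehat b_{ji}+\sum_{k\in U\setminus\{j\}}\widehat b_{jk}\,t_{ki}\qquad (i\in J,\ j\in U). \tag{5}$$

This is the equation $\operatorname{cov}\big((\widehat{\mathbf{A}}\mathbf{x})_U,\mathbf{x}_J\big)=\mathbf{0}$ written entry by entry. By (4) it is equivalent to $\mathbf{G}_{UJ}=\mathbf{0}$, whether or not $\widehat{\mathbf{B}}$ is stable.

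When all pairs satisfy the pair condition, the proof of Theorem 1 therefore shows that $\mathbf{B}$ is the only solution of this linear system. The system has full column rank, so its least-squares solution is continuous at the true covariances. Consistent estimates of the covariances thus give a consistent estimate of $\mathbf{B}$. When all pairs also satisfy the covariance condition, the last equation of (3) gives one of $\mathbf{\Sigma_e}$.

Hyttinen et al (2010) remark that in particular models a direct effect on $x_j$ may be identified even though the pair condition fails for some $(x_k,x_j)$. Lemma 1 shows exactly when this happens. Let $S_j$ be the set of $k\ne j$ for which the pair condition fails for $(x_k,x_j)$.

**Corollary 1.** *For $i\ne j$, the direct effect $b_{ji}$ is identified if and only if $i\notin S_j$ and $b_{ki}+b_{kj}b_{ji}=0$ for all $k\in S_j$.*

*Proof.* For a model indistinguishable from the true one, row $j$ of $\mathbf{G}$ vanishes outside $S_j\cup\{j\}$. Write $s_k=\mathbf{G}[j,k]$ for $k\in S_j$. The unit diagonal of $\mathbf{G}\mathbf{A}$ forces $\mathbf{G}[j,j]=1+\sum_{k\in S_j}s_kb_{kj}$, and hence

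$$\widehat b_{ji}=b_{ji}+\sum_{k\in S_j}s_k\,\big(b_{ki}+b_{kj}b_{ji}-\delta_{ki}\big),$$

where $\delta_{ki}$ is the Kronecker delta. Conversely, all sufficiently small values of the $s_k$ occur: take the other rows of $\mathbf{G}$ from the identity matrix and define the second model as in Theorem 1. So $b_{ji}$ is identified exactly when every bracket vanishes. For $k=i$ the bracket is $b_{ij}b_{ji}-1$. This is never zero, since up to sign it is the determinant of system (2) with $U=\{i,j\}$. ∎

## 5 Conclusions

Both identifiability theorems follow from the fact that each experiment forces one block of a fixed matrix to vanish. Read in one direction, this replaces the combination of experiments in the earlier sufficiency proof. Read in the other, it replaces both lemmas of the earlier necessity proof.

Several ingredients come from earlier work. Comparing two systems of simultaneous equations through the matrix that transforms one into the other is the classical method of admissible transformations in econometrics (Koopmans et al., 1950; Fisher, 1966). The pair condition and its sufficiency are due to Eberhardt et al (2010). The choice $\widehat{\mathbf{\Sigma}}_{\mathbf{e}}=\mathbf{G}\mathbf{\Sigma_e}\mathbf{G}^T$ is the formula in Lemma 1 of Hyttinen et al (2010), so the product $\mathbf{G}$ already appears there. Hyttinen et al (2012) prove necessity by a small perturbation, and ours is essentially theirs written as a row operation. For unconfounded Gaussian disturbances of unit variance, Hütter and Rigollet (2019) obtain estimation rates under the pair condition from a related comparison of two models through their concentration matrices.

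Our contribution is the zero-block criterion of Lemma 1, with its derivation from (4), and the resulting proof of the theorems. We have not seen this argument elsewhere.

## References

F. Eberhardt, P. O. Hoyer, and R. Scheines. 2010. Combining experiments to discover linear cyclic models with latent variables. In *AISTATS 2010*.

F. M. Fisher. 1966. *The Identification Problem in Econometrics*. McGraw-Hill.

J.-C. Hütter and P. Rigollet. 2019. Estimation rates for sparse linear cyclic causal models. arXiv:1906.03371.

A. Hyttinen, F. Eberhardt, and P. O. Hoyer. 2010. Causal discovery for linear cyclic models with latent variables. In *PGM 2010*.

A. Hyttinen, F. Eberhardt, and P. O. Hoyer. 2012. Learning linear cyclic causal models with latent variables. *Journal of Machine Learning Research*, 13:3387–3439.

T. C. Koopmans, H. Rubin, and R. B. Leipnik. 1950. Measuring the equation systems of dynamic economics. In *Statistical Inference in Dynamic Economic Models*, Cowles Commission Monograph 10. John Wiley & Sons.

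[^1]: Self-loops cannot be identified from equilibrium data, and the original theorem makes the same exception. If they are allowed, the pair condition still makes the matrix $\mathbf{G}$ of Lemma 1 diagonal, so the model is identified up to rescaling each equation.

[^2]: Both also hold for the *weakly stable* models of Hyttinen et al (2012), which require only that (2) be invertible in every possible experiment. All our proofs apply unchanged to that class.

[^3]: The supplement was not consulted, and our account of the 2012 proofs, here and in Section 5, is from memory. No step of our argument relies on either.

[^4]: The last sentence cannot be extended to all singular $\mathbf{\Sigma_e}$. For $N=2$ and $\mathbf{\Sigma_e}=\mathbf{0}$, the two single-variable interventions identify $\mathbf{B}$ and show that both disturbance variances are zero. This determines $\mathbf{\Sigma_e}$ although the covariance condition fails.
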